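\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumitem}
\usepackage{tikz-cd}
\usepackage{hyperref}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}
\newtheorem{definition}[thm]{Definition}
\newtheorem{open}[thm]{Open problem}

\newcommand{\UHAT}{\mathrm{UHAT}}
\newcommand{\GUHAT}{\mathrm{GUHAT}}
\newcommand{\MUHAT}{\mathrm{MUHAT}}
\newcommand{\MGUHAT}{\mathrm{MGUHAT}}
\newcommand{\CoT}{\mathrm{CoT}}
\newcommand{\LOOKUP}{\mathtt{LOOKUP}}
\newcommand{\sep}{\,\mathord{;}\,}
\newcommand{\E}{\mathbb E}

\title{The cost of masking for unique hard attention transformers:\\
looking up a key takes a linear chain of thought}
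\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine how many additional tokens a future-masked unique hard attention transformer needs in order to match an unmasked one. Any linear number of pause tokens is enough, and no sublinear number of chain-of-thought steps is. The hard task is to decide whether a key, given after a list, occurs in that list. The lower bound holds on average, for keys of constant length, for sampled chains of thought, and for arbitrary score functions, positional encodings, width and precision. It has a sharp threshold in the depth: for keys of length $k$ and $H\geq 11$ heads, the required number of steps drops from linear to zero at $(1+o(1))\log_{H+1}k$ layers. We also show that the mask can always be removed from bilinear attention. This settles Ryvkin's three questions on masked versus unmasked transformers.
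\end{abstract}

\tableofcontents

\section{Introduction}

This paper measures how much a unique hard attention transformer loses when each position may only attend to earlier ones. Language models are masked in this way, and they compensate by producing additional tokens before they answer. We therefore ask how many additional tokens replace a single pass of an unmasked transformer.

In his comparison of hard attention models, Ryvkin \cite{Ryv} showed that masking is an advantage when the positional encoding has finite image. For unrestricted encodings he asked whether masking loses anything, with general scores (GUHAT) or with bilinear ones (UHAT), and whether a mask can be simulated by bilinear scores. We will see that masking never helps in this setting, and that the loss is as large as it could be.

The loss shows up in a basic retrieval task. The input consists of a list of binary strings and a key, and we have to decide whether the key is in the list. An unmasked transformer solves this in a few layers, because every letter of the list can compare itself with the corresponding letter of the key. A masked transformer can do the same if the key comes first. If the key comes last, the list has to be processed without it. One may still expect attention to retrieve the right entry afterwards. We prove that it cannot:
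\begin{quote}
\emph{For any number of layers and heads there is a constant $k$ such that a masked unique hard attention transformer needs $\Omega(n)$ chain-of-thought steps to look up a $k$-bit key at the end of an input of length $n$.}
\end{quote}
Up to a constant factor, the transformer can do no better than to go through the list a second time.

Repeating the key in front of the list is known to improve retrieval in actual language models \cite{Liu}. Our theorem proves such an effect for hard attention. It does not extend to softmax attention of high precision, which can pack a whole key into one value \cite{Raj}.

\subsection{Literature overview}

The following works are closest to ours.
\begin{itemize}
\item \cite{Ryv}. We use the models and the notion of separable attention of this note, which builds on \cite{Hahn,Hao,BKLP,YCA}. We answer the first, third and fourth question of its Open problem 4.13. The second compares general with bilinear scores and is not treated here.

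\item \cite{MS}. Merrill and Sabharwal simulate $d$ unmasked layers by a masked transformer with $dn$ pause tokens. They work with average hard attention, but the construction carries over (Lemma \ref{lem:copy}). We show that for unique hard attention it is optimal up to a constant factor.

\item \cite{AHRH}. Amiri, Huang, Rofin and Hahn prove linear chain-of-thought lower bounds for parity and other sensitive functions. Extending \cite{Hahn}, they show that a function computed in $o(n)$ steps can be made constant by fixing a small fraction of the input. Every language of an unmasked GUHAT has this property, so their criterion gives no linear bound for any such language. For one layer, the number of steps is characterized in \cite{BKS}. Linear bounds under an assumption on the bandwidth of attention are proved in \cite{TSSN}.

\item \cite{CPW}. Chen, Peng and Wu construct, for each depth, a task that requires masked softmax transformers of that depth to have polynomial size, but is easy for shallower unmasked ones. Our model of attention is weaker. In return, one language is hard for all depths, at unbounded width, and against all sublinear chains of thought.

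\item \cite{KOU}. This article shows that an index placed after the data is hard to use for recurrent, state space and linear attention layers of small size. There the obstacle is a small state. In our setting all earlier positions remain accessible.

\item \cite{LPV}. This article separates $r(n)$ from $r(n)^{1+\epsilon}$ chain-of-thought steps for $r(n)\geq n$ and saturated attention. Our Theorem \ref{thm:hierarchy} concerns the range below $n$ and is exact up to constant factors.
\end{itemize}
Our proof borrows three ideas. From lower bounds for parallel machines \cite{FMW} comes the idea of thinning out the inputs until each processor depends on only one of them. The random adversary of \cite{Mac} fixes inputs by sampling them. Finally, as in \cite{AHRH}, we pay for each generated token with a bounded number of further inputs. The additional difficulty here is to fix most of the list while keeping one key both absent and possible. We handle it by drawing the list from a set of strings that small circuits cannot tell from its complement.

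\subsection{New results}

\begin{itemize}
\item Theorem \ref{thm:main} is the lower bound for lookup, with explicit dependence on all parameters. Corollary \ref{cor:threshold} gives the resulting threshold in the number of layers.
\item Theorem \ref{thm:cost} shows that masked transformers with $p(n)=O(n)$ pause tokens recognize the same languages as unmasked ones if and only if $p(n)=\Omega(n)$. Replacing pause tokens by generated tokens does not lower this cost.
\item Theorem \ref{thm:unmask} shows that every masked UHAT can be simulated by an unmasked UHAT.
\end{itemize}

\section{Unique hard attention transformers with additional tokens}

In this section we fix the models, introduce the lookup language and describe the situations in which it is easy.

\subsection{Transformers with and without masking}

\begin{definition}
A \emph{GUHAT} with $d$ layers and $H$ heads processes a word $w_0\dots w_{n-1}$ as follows.
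\begin{itemize}
\item Position $i$ starts with the value $y_0(i)=E_n(w_i,i)$.
\item In layer $\ell\in\{1,\dots,d\}$, head $a$ at position $i$ selects the rightmost $j=j_a$ that maximizes a real score $s_{\ell,a}(y_{\ell-1}(i),y_{\ell-1}(j))$. The new value is
$$y_\ell(i)=f_\ell\big(y_{\ell-1}(i),y_{\ell-1}(j_1),\dots,y_{\ell-1}(j_H)\big).$$
\item The word is accepted if the value $y_d$ at the last position lies in a given set.
\end{itemize}
The sets of values, the initialization $E_n$, the scores and the activations $f_\ell$ are arbitrary. The transformer is \emph{masked} if the heads at $i$ choose only among $j<i$ and return a default value at $i=0$. It is a \emph{UHAT} if every score is \emph{separable}, that is, a finite sum $\sum_r\alpha_r(y)\beta_r(y')$ whose number of terms does not depend on $n$. The classes of languages are called $\GUHAT$ and $\UHAT$ without masking, and $\MGUHAT$ and $\MUHAT$ with masking.
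\end{definition}

These are the classes of \cite{Ryv}: several heads can be run one after another, and separable scores recognize the same languages as bilinear ones \cite[Theorem 4.3]{Ryv}. We assume that $y_\ell(i)$ records $i$, $n$ and all earlier values at $i$.

\begin{remark}\label{rem:tools}
For fixed $n$ only finitely many scores occur. This allows two standard modifications, both of which preserve separability.
\begin{itemize}
\item Adding $\delta_n j$ to a score, with $\delta_n>0$ small, removes ties without changing the selection \cite{Hao}.
\item Let $\alpha,\beta$ be integer valued. Subtracting $C_n(\alpha(y(i))-\beta(y(j)))^2$, with $C_n$ large, restricts a head to the positions $j$ with $\beta(y(j))=\alpha(y(i))$, if there are any. The activation can check whether there were. In particular, a head can fetch the value of a position whose index it knows.
\end{itemize}
\end{remark}

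\subsection{Pause tokens and chain of thought}

\begin{definition}
Let $p:\mathbb N\to\mathbb N$. The classes $\MGUHAT[p]$ and $\MUHAT[p]$ are defined like $\MGUHAT$ and $\MUHAT$, except that $p(n)$ copies of a new letter, the \emph{pause token}, are appended to inputs of length $n$.
\end{definition}

\begin{definition}
A \emph{decoder} is a masked GUHAT together with a rule that looks at the value $y_d$ of the last position and then accepts, rejects, or makes a \emph{step}. In a step it appends a position and chooses its initial value. The new position passes through the $d$ layers, and the rule is applied again. The rule may toss coins. We write $\CoT[p]$ for the class of languages decided by a decoder with at most $p(n)$ steps and error probability at most $1/3$ on every input.
\end{definition}

The appended values are unrestricted, so continuous chains of thought are included. Clearly $\MUHAT[p]\subset\MGUHAT[p]\subset\CoT[p]$.

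\subsection{The lookup language}

\begin{definition}
Over the alphabet consisting of $0$, $1$, $\#$ and the semicolon, let
$$\LOOKUP=\big\{x_1\sep x_2\sep\cdots\, x_m\sep\#\,u\sep\ \big|\ x_1,\dots,x_m,u\in\{0,1\}^*,\ u=x_b\text{ for some }b\big\}.$$
We call the $x_b$ \emph{items} and $u$ the \emph{key}. A word of this shape, in the language or not, is a \emph{$k$-instance} if the key and all nonempty items have length $k$.
\end{definition}

\begin{example}\label{ex:easy}
We show that $\LOOKUP\in\UHAT$, and that the version $u\sep\#\,x_1\sep\cdots\,x_m\sep$ with the key in front is in $\MUHAT$. In both cases the correct shape is a star-free condition, so masked separable heads can check it \cite{YCA,Ryv}. Call the semicolon and $\#$ delimiters.
\begin{enumerate}
\item Each position $i$ finds its distance $o(i)$ to the nearest earlier delimiter, with $o(i)=i+1$ if there is none.
\item Each position of the list locates $\#$ and fetches the $o(i)$-th letter of $u\sep$. It is a \emph{mismatch} if this letter does not exist or differs from its own.
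\item Each semicolon of the list that is not a mismatch finds the nearest earlier position that is a delimiter or a mismatch. It succeeds if this position is a delimiter or does not exist. A semicolon thus succeeds exactly when its item equals $u$.
\item The last position checks whether some semicolon has succeeded.
\end{enumerate}
All scores are separable by Remark \ref{rem:tools}. With the key in front, all heads are masked. With the key at the end, the second stage is unmasked, and Theorem \ref{thm:unmask} removes the masks of the other stages.
\end{example}

\begin{example}\label{ex:doubling}
If $(H+1)^{d-1}\geq k+1$, a masked UHAT with $d$ layers and $H$ heads decides $\LOOKUP$ on $k$-instances. This is the usual doubling construction, cf.\ \cite{Raj}. Suppose that after $\ell$ layers each position $i$ knows the last $(H+1)^\ell$ letters up to $i$. If head $a$ fetches position $i-a(H+1)^\ell$, the same holds for $\ell+1$. After $d-1$ layers each position therefore knows the last $k+1$ letters. In layer $d$ the last position searches for an earlier one at which these letters are $u\sep$.
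\end{example}

\section{A lower bound for lookup}

In this section we show that a decoder with slightly fewer layers than in Example \ref{ex:doubling} needs linearly many steps, even on random inputs.

Let $U=\{0,1\}^k$. A \emph{dictionary} is a set $D\subset U$ of size $2^{k-1}$. Write $\mu$ and $\nu$ for the uniform distributions on $D$ and on $U\setminus D$. For $n\geq 2k+3$ put $m=\lfloor (n-1)/(k+1)\rfloor-1$. We define two random $k$-instances, filled up to length $n$ by semicolons in front.
\begin{itemize}
\item In $w^-$ the items $x_1,\dots,x_m\sim\mu$ and the key $u\sim\nu$ are independent. Thus $w^-\notin\LOOKUP$.
\item The word $w^+\in\LOOKUP$ arises from $w^-$ by replacing a uniformly chosen $x_b$ with $u$.
\end{itemize}

\begin{thm}\label{thm:main}
Let $H\geq 11$ and $d,k\geq1$. Put $G=(100Hk)^{(H+1)^{d-1}}$ and suppose that $2^k\geq G^{27}$. Then there is a dictionary with the following property for all $n\geq 2k+3$. If a decoder with $d$ layers and $H$ heads makes $t$ steps in expectation on $w^-$, then
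$$\big|\Pr[\text{it accepts }w^+]-\Pr[\text{it accepts }w^-]\big|\ \leq\ \frac1k+\frac{(t+k+1)\,G^{18}}{n}.$$
The same bound holds if an arbitrary fixed word is put in front of both $w^+$ and $w^-$.
\end{thm}

Unused heads can be added, so a decoder with fewer heads is covered by $H=11$. For fixed $d$ and $H$ the number $G$ is polynomial in $k$, so the hypothesis holds for all large $k$.

\begin{cor}\label{cor:threshold}
Let $H\geq11$, and consider decoders with $d$ layers and $H$ heads that decide $\LOOKUP$ on $k$-instances with error at most $1/3$.
\begin{itemize}
\item If $(H+1)^{d-1}\geq k+1$, no steps are needed.
\item If $(H+1)^{d-1}\leq k/(27\log_2(100Hk))$, at least $n/(6G^{18})-k-1$ steps are needed.
\end{itemize}
In particular, every decoder for $\LOOKUP$ makes $\Omega(n)$ steps in the worst case.
\end{cor}

\begin{proof}
The first part is Example \ref{ex:doubling}. The condition in the second part is equivalent to $2^k\geq G^{27}$ and forces $k\geq6$. The two acceptance probabilities differ by at least $1/3$, so $(t+k+1)G^{18}/n\geq1/6$.
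\end{proof}

For fixed $H\geq11$ the transition thus takes place at $\log_{H+1}k\pm O(\log\log k)$ layers. For smaller $H$ it takes place at $\Theta(\log k)$ layers.

The proof of Theorem \ref{thm:main} goes as follows. Layer by layer we reveal most of the items, so that each position depends on at most one unrevealed item. The positions that depend on a given item then behave like a circuit that is too small to recognize the dictionary. Hence everything they would show if this item were the key is also shown, with probability bounded below, when it is drawn from the dictionary. A head that searches for the key is therefore satisfied after a bounded expected number of items. With $o(n)$ steps, most of the remaining items are never examined.

Until the end of the proof we fix $n$ and the decoder.

\subsection{Views}

The \emph{context} consists of the positions of $w^\pm$ up to and including $\#$. Because of the mask, its values depend only on the list, which we now allow to be any element of $U^m$. We add an auxiliary position $\bot$, which is selected by heads that have nothing to attend to. The resulting set $I$ of positions has $n-k$ elements. Since $2k\leq n\leq(m+2)(k+1)$, we have
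\begin{equation}\label{eq:I}
n/2\leq |I|\leq 6km.
\end{equation}

\begin{definition}
The \emph{view} of level $0$ of a context position $i$ is $(i,w_i)$. Its view of level $\ell+1$ is the tuple of the level-$\ell$ views of $i$ and of the $H$ positions that $i$ selects in layer $\ell+1$. The position $\bot$ has one fixed view. A view \emph{occurs} on a list if it is the view of some position for this list.
\end{definition}

A view of level $\ell$ determines its position $i$, the views of lower level at $i$, and the value $y_\ell(i)$.

\begin{lem}\label{lem:views}~
\begin{enumerate}[label=(\alph*)]
\item Let $\sigma$ be a view of level $\ell<d-1$ of a context position, and let $a$ be a head. There is a total order $\prec_{\sigma,a}$ on the views of level $\ell$ such that, whenever $\sigma$ occurs, head $a$ of layer $\ell+1$ at this position selects the position of the greatest occurring view.
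\item Given the key and the coins, the rest of the run can be simulated by an algorithm that accesses the list only through \emph{queries}. A query is a total order on the views of level $d-1$, and its answer is the greatest occurring view. The algorithm makes $dH$ queries for each position after the context.
\end{enumerate}
\end{lem}

\begin{proof}
For (a), order the views of the positions permitted by the mask by score, and then by position. Remaining ties are between views of one position, which never occur together, and are broken arbitrarily. Put $\bot$ below these views, and the views of the forbidden positions below $\bot$.

For (b), the algorithm computes the values of all positions after the context. Each of their heads needs the best context position with respect to the values $y_{\ell-1}$ for some $\ell\leq d$. These values are determined by the views of level $d-1$, so one query finds this position and its value. The algorithm then compares it with the positions outside the context.

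A fixed word in front of the input has constant values because of the mask. In (a) we let $\bot$ stand for the best position of this word for the pair $(\sigma,a)$, and rank it accordingly. Views still determine values. In (b) the algorithm handles these positions itself.
\end{proof}

From now on we use only Lemma \ref{lem:views}, so both statements of Theorem \ref{thm:main} are proved at once.

\subsection{Simple boxes}

We examine the random list $x\sim\mu^m$ by a procedure that maintains a \emph{box} $A_1\times\dots\times A_m\subset U^m$ containing $x$. We refer to an item by its index $b$. At the start all items are \emph{open} and $A_b=U$. There are two operations on an open item.
\begin{itemize}
\item \emph{Closing} $b$: read $x_b$ and replace $A_b$ by $\{x_b\}$. The item is no longer open.
\item \emph{Testing} $b$ against a set $A\subset A_b$: if $x_b\in A$, replace $A_b$ by $A$, and otherwise close $b$.
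\end{itemize}
The choice of an operation depends only on earlier outcomes and on randomness independent of $x$. Hence, given the history of the procedure, the open items are independent, and $x_b$ has the distribution $\mu$ conditioned on $A_b$. In particular, $x_b$ lies in a set $C\subset A_b$ with conditional probability at least $\mu(C)$.

The sets $A_b$ of open items may contain strings outside $D$. All statements about a box refer to these strings as well. This will allow us to insert the key.

Put $g_\ell=(100Hk)^{(H+1)^\ell}$. Then
$$g_{\ell+1}=g_\ell^{H+1},\qquad g_{d-1}=G,\qquad H\leq g_\ell,\qquad \sum_{\ell}1/g_\ell\leq 2/g_0.$$

\begin{definition}
A box is \emph{$\ell$-simple} if some positions have been assigned an open item, their \emph{owner}, such that the following holds with $g=g_\ell$.
\begin{enumerate}[label=(S\arabic*)]
\item On the box, the level-$\ell$ view of a position depends only on the value of its owner. It is constant if there is no owner.
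\item Each open item $b$ owns at most $g^4$ positions. Together they have at most $g^{12}/2$ views of level $\ell$ on the box.
\end{enumerate}
The views in (S2) are the \emph{views of $b$}. The \emph{cell} of such a view is the nonempty set of values in $A_b$ for which it occurs.
\end{definition}

The initial box is $0$-simple, with each item owning its $k$ letters. Both operations preserve $\ell$-simplicity, if the positions of a closed item lose their owner.

To \emph{prune} an $\ell$-simple box, we do the following for each open item $b$. Start with $A=A_b$. As long as some cell $C$ of $b$ satisfies $C\cap A\neq\emptyset$ and $\mu(C\cap A)<g_\ell^{-13}$, replace $A$ by $A\setminus C$. Then test $b$ against $A$. Our procedure will prune once at each level and make no other tests.

\begin{lem}\label{lem:prune}
Throughout the procedure, $\mu(A_b)\geq1-1/g_0$ for every open item $b$. Pruning at level $\ell$ closes each open item with probability at most $1/g_\ell$. Afterwards every cell has $\mu$-measure at least $g_\ell^{-13}$, and the cells of any $c$ views of one item cover a set of $\mu$-measure at least $c\,g_\ell^{-17}$.
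\end{lem}

\begin{proof}
Each cell is removed at most once, so pruning removes measure at most $(g_\ell^{12}/2)\,g_\ell^{-13}=1/(2g_\ell)$. Summing over $\ell$ gives the first claim. The second follows because $\mu(A_b)\geq1/2$. The third holds by construction. For the last, note that a value lies in at most $g_\ell^4$ cells, one for each owned position.
\end{proof}

\subsection{Passing through one layer}

The next lemma is the main step. It raises the bound on the number of views of an item essentially to the power $H+1$, which is also the rate of Example \ref{ex:doubling}.

\begin{lem}\label{lem:step}
Let $\ell<d-1$, $g=g_\ell$ and $\theta=g^{-41}$. Suppose that the current box is $\ell$-simple and has just been pruned. Let $B$ be its set of open items, and let $M$ be a number with $|I|\leq g^4M$. \emph{Keep} each item of $B$ independently with probability $\theta$, and close the others. Then we can close further items, in expectation at most
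$$\theta\,(|B|+36M)/g,$$
so that the box becomes $(\ell+1)$-simple. Moreover, each new cell of an open item $b$ is the intersection of $A_b$ with some old cells of $b$ and complements of old cells of $b$.
\end{lem}

\begin{proof}
Unless they are called new, views, owners and cells refer to level $\ell$ and to the box we start from.

\medskip\noindent\emph{Step 1: Exposed views.}
Let $\sigma$ be a view of a context position $i$ that occurs somewhere on the box, and let $a$ be a head. List the views of all open items other than the owner of $i$ as $\tau_1,\tau_2,\dots$, in decreasing order for $\prec_{\sigma,a}$. Call $\tau_r$ \emph{exposed} for $(\sigma,a)$ if its item is kept, and no $\tau_s$ with $s<r$ both occurs on $x$ and belongs to an item that is not kept. These events are independent of the value of the owner of $i$ and of whether that owner is kept.

Put $\gamma=g^{-17}/2$. Consider an item with $c$ views among $\tau_1,\dots,\tau_{r-1}$. By Lemma \ref{lem:prune}, with probability at least $(1-\theta)cg^{-17}\geq\gamma c$ it is not kept and one of these views occurs. In that case $\tau_r$ is not exposed. Different items act independently. If we disregard the item of $\tau_r$ and at most one further item, at least $r-g^{12}$ of the first $r$ views remain. Since $e^{\gamma g^{12}}\leq2$, we get
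$$\Pr[\tau_r\text{ is exposed}]\leq\theta e^{-\gamma(r-g^{12})}\leq2\theta e^{-\gamma r}.$$
Let $\tau'_{r'}$ be a view of a different item in the list for $(\sigma,a')$, where $a'=a$ is allowed. If both views are exposed, both items are kept. Applying the same argument to the view with the larger index gives
$$\Pr[\tau_r\text{ and }\tau'_{r'}\text{ are exposed}]\leq2\theta^2e^{-\gamma\max(r,r')}\leq2\theta^2e^{-\gamma(r+r')/2}.$$
We sum these bounds, using $\sum_{r\geq1}e^{-\gamma r}\leq1/\gamma$ and the same inequality for $\gamma/2$. For fixed $\sigma,a,a'$ this yields
\begin{align}
\E\,\#\{\text{exposed views}\}&\leq4\theta g^{17},\label{eq:one}\\
\E\,\#\{\text{ordered pairs of exposed views of different items}\}&\leq32\theta^2g^{34}.\label{eq:two}
\end{align}

\medskip\noindent\emph{Step 2: Closing further items.}
Call a context position \emph{idle} if it has no kept owner. Its view $\sigma$ is now known, and by its exposed views we mean those for the pairs $(\sigma,a)$. We determine the following items and then close all of them.
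\begin{enumerate}[label=(\roman*)]
\item Every item that has an exposed view for some $(\sigma,a)$, where $\sigma$ is a view of a kept item.
\item For each idle position whose exposed views belong to two or more items, all of these items.
\item Every item $b$ for which there are more than $g^{23}$ triples consisting of an idle position, a head, and a view of $b$ exposed for them.
\end{enumerate}
By \eqref{eq:one} and the independence noted in Step 1, the expected number of items in (i) is at most
$$\theta|B|\cdot\frac{g^{12}}2\cdot H\cdot4\theta g^{17}\leq\theta|B|/g.$$
For (ii) and (iii) we treat each position separately. We condition on the value of its owner and on whether the owner is kept, which leaves \eqref{eq:one} and \eqref{eq:two} intact. Every item in (ii) is the first member of a pair counted in \eqref{eq:two}. So the expected number of these items is at most
$$g^4M\cdot H^2\cdot32\theta^2g^{34}\leq32\theta M/g.$$
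The expected total number of triples in (iii) is at most $g^4M\cdot H\cdot4\theta g^{17}\leq4\theta Mg^{22}$. So the expected number of items in (iii) is at most $4\theta M/g$. Together these give the claimed bound.

\medskip\noindent\emph{Step 3: New owners.}
A position whose owner is still open retains it. An idle position has exposed views of at most one item that is still open, by (ii). This item, if it exists, becomes its new owner. No other position gets a new owner.

Call a view \emph{constant} if it occurs on the new box and the old owner of its position, if there is one, has been closed. Such a view occurs everywhere on the new box. Take any list in the new box. Let $\sigma$ be the view of a context position $i$ on this list, and let $\tau$ be the view selected by head $a$. Suppose that $\tau$ is neither constant nor a view of the old owner of $i$. Then $\tau$ belongs to another item, which is still open and was therefore kept. A view of a non-kept item that occurs on $x$ occurs on our list too, so it cannot lie above $\tau$. Hence $\tau$ is exposed for $(\sigma,a)$. By (i), the position $i$ must be idle, and $\tau$ is a view of its new owner.

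We have shown that, throughout the new box, each head at $i$ selects the greatest element among the constant views and the occurring views of the new owner of $i$. If $i$ is idle, it selects the greatest constant view or an exposed one. Since $\sigma$ also depends only on the new owner, (S1) follows.

\medskip\noindent\emph{Step 4: Counting.}
Let $b$ be open and put $K=g^{12}$. By (iii), $b$ now owns at most $g^4+g^{23}\leq g_{\ell+1}^4$ positions. The positions it owned before had at most $K/2$ views. For each of these, each head has at most $1+K/2$ possible selections. This gives at most
$$(K/2)(1+K/2)^H\leq K^{H+1}/4$$
new views. Now take an idle position newly owned by $b$, with $c_a$ exposed views of $b$ for head $a$. Some $c_a$ is positive and all satisfy $1+c_a\leq K$. So this position has at most $\prod_a(1+c_a)\leq2K^{H-1}\sum_ac_a$ new views. By (iii), all such positions together have at most
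$$2K^{H-1}g^{23}=(2/g)K^{H+1}\leq K^{H+1}/4$$
new views. As $K^{H+1}=g_{\ell+1}^{12}$, this proves (S2).

Finally, let $(\sigma,\tau^1,\dots,\tau^H)$ be a new view of $b$. It occurs somewhere on the new box, so no constant view lies above $\tau^a$ for $\prec_{\sigma,a}$. By Step 3, it occurs exactly when those of its entries that are views of $b$ occur and, for each $a$, no view of $b$ above $\tau^a$ occurs. This is the claimed form of its cell.
\end{proof}

\subsection{The dictionary}

By a \emph{circuit} we mean a sequence of gates on $k$ input bits. Each gate is a conjunction of inputs, earlier gates and their negations, each source being used at most once. The circuit computes the subset of $U$ on which its last gate is true. The next lemma is the standard counting argument for functions that are hard on average.

\begin{lem}\label{lem:dict}
If $2^k\geq G^{27}$, there is a dictionary such that $\nu(A)\geq\mu(A)-1/G$ for every set $A$ computed by a circuit with at most $G^{12}$ gates.
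\end{lem}

\begin{proof}
By adding unused gates we may assume that there are exactly $G^{12}$. Each gate has at most $k+G^{12}\leq2G^{12}$ possible sources, so there are at most $3^{2G^{24}}$ sets $A$ to consider. For each $z\in\{0,1\}^{k-1}$ put one of $z0,z1$ into $D$, independently and uniformly. For fixed $A$, the difference $\mu(A)-\nu(A)$ is an average of $2^{k-1}$ independent variables with mean zero and values in $[-1,1]$. By Theorem \ref{thm:hoeffding} it exceeds $1/G$ with probability at most
$$\exp(-2^{k-2}/G^2)\leq\exp(-G^{25}/4)<3^{-2G^{24}}.$$
A union bound finishes the proof.
\end{proof}

\subsection{Proof of the lower bound}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take the dictionary from Lemma \ref{lem:dict}. We may assume that $t$ is finite.

\medskip\noindent\emph{The context.}
Let $S_0=\{1,\dots,m\}$. Let $S_{\ell+1}$ contain each element of $S_\ell$ with probability $\theta_\ell=g_\ell^{-41}$, independently of everything else. Put $M_\ell=\E|S_\ell|$. Then
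\begin{equation}\label{eq:M}
|I|\leq g_\ell^4M_\ell\qquad\text{for all }\ell.
\end{equation}
For $\ell=0$ this follows from \eqref{eq:I}. It persists because $g_{\ell+1}^4\theta_\ell=g_\ell^{4(H+1)-41}\geq g_\ell^4$, which is where we need $H\geq11$.

We prune the initial box. Then, for $\ell=0,\dots,d-2$, we apply Lemma \ref{lem:step} with $M=M_\ell$, keeping the open items that lie in $S_{\ell+1}$, and prune again. Let $B_\ell\subset S_\ell$ be the set of open items after pruning at level $\ell$, and let $\lambda_\ell=\E|S_\ell\setminus B_\ell|/M_\ell$. Lemmas \ref{lem:prune} and \ref{lem:step} give $\lambda_0\leq1/g_0$ and $\lambda_{\ell+1}\leq\lambda_\ell+37/g_\ell+1/g_{\ell+1}$. Write $S$, $B$, $M$ for $S_{d-1}$, $B_{d-1}$, $M_{d-1}$. We obtain
\begin{equation}\label{eq:loss1}
\E|S\setminus B|\leq76M/g_0.
\end{equation}

\medskip\noindent\emph{The key.}
For $b\in B$ we build a circuit for $A_b$. We start with an empty conjunction for $U$. At each level we add, for each view of $b$, one gate that agrees with its cell on the current set $A_b$. At level $0$ these gates are literals, and at later levels they exist by the last statement of Lemma \ref{lem:step}. Each pruning intersects $A_b$ with complements of cells and costs one more gate. In total there are at most
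$$1+\sum_{\ell<d}(g_\ell^{12}/2+1)\leq G^{12}$$
gates. Lemmas \ref{lem:prune} and \ref{lem:dict} give $\nu(A_b)\geq1-1/g_0-1/G\geq1-2/g_0$. The procedure has not used the key so far, so
\begin{equation}\label{eq:loss2}
\E\,\#\{b\in B\mid u\notin A_b\}\leq2M/g_0.
\end{equation}

\medskip\noindent\emph{The chain of thought.}
We now reveal the key and run the algorithm of Lemma \ref{lem:views}(b) with the coins of the decoder. To answer a query, consider the greatest view $\tau$ that occurs somewhere on the current box. If its position has no owner, then $\tau$ is the answer for every list in the box. Otherwise we close the owner and repeat.

Closing an item does not affect the cells of the others. Hence, by Lemma \ref{lem:prune}, each time we close an owner the view $\tau$ turns out to occur with conditional probability at least $G^{-13}$. The query is then answered. So each query closes at most $G^{13}$ items in conditional expectation. There are $k+1$ input positions after the context, so the expected number of queries is $dH(t+k+1)$. Therefore
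\begin{equation}\label{eq:loss3}
\E\,\#\{\text{items closed by queries}\}\leq dH(t+k+1)G^{13}.
\end{equation}

\medskip\noindent\emph{Inserting the key.}
Run the decoder on $w^-$ and $w^+$ with the same coins. Let $b^*$ be the replaced item, and let $F$ be the event that exactly one of the two runs accepts. Suppose that $b^*$ is open at the end of the procedure and $u\in A_{b^*}$. Then both lists lie in the final box. All queries receive the same answers, so $F$ does not occur.

The event $F$ is determined by $x$, $u$, $b^*$ and the coins. Given these, $b^*\in S$ has probability $M/m$. Hence $F$ is independent of the event $b^*\in S$. Since $b^*$ is uniform and independent of the procedure, \eqref{eq:loss1}, \eqref{eq:loss2} and \eqref{eq:loss3} give
$$\Pr[F]=\Pr[F\mid b^*\in S]\leq\frac{\E\,\#\{b\in S\mid b\text{ is closed at the end, or }u\notin A_b\}}{M}\leq\frac{78}{g_0}+\frac{dH(t+k+1)G^{13}}{M}.$$
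By \eqref{eq:I} and \eqref{eq:M} we have $M\geq n/(2G^4)$. As $78/g_0\leq1/k$ and $2dH\leq G$, the theorem follows.
\end{proof}

\begin{remark}\label{rem:ext}
The proof gives several further statements.
\begin{itemize}
\item Without a fixed word in front, we used the mask only to ensure that the context does not see later positions. The bound remains true if the list is processed by unmasked layers, as in an encoder-decoder model.
\item A head that returns the $r$ best positions can be simulated by $r$ layers with general scores. So the bound $\Omega(n)$ also holds for top-$r$ attention with fixed $r$, however the $r$ values are combined.
\item For fixed $d,H$ and large $k$, one can take for $D$ the strings with an even number of ones. Indeed, the circuits for the sets $A_b$ have depth at most $d+1$ and size polynomial in $k$, so Theorem \ref{thm:hastad} can replace Lemma \ref{lem:dict}.
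\item The parameters may grow with $n$. For $k=\lceil2\log_2n\rceil$, fixed $H\geq11$ and fixed $\epsilon>0$, a decoder with at most $(1-\epsilon)\log_{H+1}\log_2n$ layers has $G=n^{o(1)}$ and needs $n^{1-o(1)}$ steps.
\end{itemize}
\end{remark}

\section{Relations between masked and unmasked transformers}

We first simulate masked transformers by unmasked ones, and then unmasked ones by masked ones with pause tokens. Theorem \ref{thm:main} will show that the second simulation is optimal.

\subsection{Removing the mask}

Positional terms of exponential size are used in \cite{BKLP} and \cite[Theorem 4.9]{Ryv} to simulate a mask when the scores are binary. We subtract such a term, which works for all scores.

\begin{thm}\label{thm:unmask}
Every masked head with a separable score can be replaced by an unmasked head with a separable score. In particular, $\MUHAT\subset\UHAT$.
\end{thm}

\begin{proof}
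Remove ties from the score $s$ as in Remark \ref{rem:tools}. For inputs of length $n$, let $C$ bound the absolute values of the scores, and let $\delta>0$ be a lower bound on the distance between different scores. Choose $\Lambda=\Lambda_n>\max(2C+1,1/\delta)$ and put
$$s'(y(i),y(j))=s(y(i),y(j))-\Lambda^{-2i}\cdot\Lambda^{2j+1}.$$
This score is separable. For $j<i$ the subtracted term lies in $(0,1/\Lambda]$. So these positions keep their order and have scores above $-C-1$. For $j\geq i$ the score is at most $C-\Lambda<-C-1$. Hence the selection is unchanged for $i>0$. At $i=0$ the activation ignores the selection and uses the default value.
\end{proof}

\subsection{Imposing the mask}

Constant factors in the number of pause tokens do not matter.

\begin{lem}\label{lem:speed}
If $p=O(q+1)$, then $\MUHAT[p]\subset\MUHAT[q]$. If $p=O(n)$, then $\MUHAT[p]\subset\UHAT$. The same holds with general scores.
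\end{lem}

\begin{proof}
Suppose that $p\leq c(q+1)$, and remove ties from the given transformer. Each position of the new transformer has $c+1$ slots, in which it simulates old positions. Input positions simulate themselves. The old pause positions are distributed, in their order, over the last input position and the $q$ new pause positions, with at most $c$ for each.

For each old head and each pair $(e,e')$ of slots we use one new head. It evaluates the old score between slot $e$ of the current position and slot $e'$ of the earlier positions at which that slot is occupied. By Remark \ref{rem:tools} this preserves separability. For each $e$, the activation compares the selected candidates with each other and with the earlier old positions held at the current position. It thus finds the selection of the old head. A final layer moves the verdict to the last position.

For the second claim we first remove the masks. This is Theorem \ref{thm:unmask}, whose proof also applies to general scores and in the presence of pause tokens. We then distribute the pause positions over the $n$ input positions, with a bounded number for each. The same simulation works, now with unmasked heads.
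\end{proof}

For a language $L$ and a function $r$ with $r(n)\leq n$, let $L_r$ consist of the words $w$ whose last $r(|w|)$ letters form a word of $L$. The following construction is that of \cite[Lemma 1]{MS}.

\begin{lem}\label{lem:copy}
If $L\in\UHAT$, then $L_r\in\MUHAT[r]$. The same holds with general scores.
\end{lem}

\begin{proof}
Let $L$ be recognized with $d$ layers. If $r(n)=0$ the answer is fixed. Otherwise call the last $r(n)$ input positions block $0$, and initialize them as the transformer for $L$ would. Append blocks $1,\dots,d$ of $r(n)$ pause tokens each.

Suppose that block $\ell-1$ holds the values $y_{\ell-1}$. The $i$-th position of block $\ell$ first fetches $y_{\ell-1}(i)$. In the next layer it runs the heads of layer $\ell$, restricted to block $\ell-1$, and computes $y_\ell(i)$. All of block $\ell-1$ lies to its left, so the mask does not interfere. In the end the last position holds the verdict. Hence $L_r\in\MUHAT[dr]$, and Lemma \ref{lem:speed} removes the factor $d$.
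\end{proof}

\subsection{The exact cost}

\begin{thm}\label{thm:hierarchy}
Let $p,q:\mathbb N\to\mathbb N$ with $p=O(n)$. The following are equivalent:
\begin{enumerate}
\item $p=O(q+1)$,
\item $\MUHAT[p]\subset\MUHAT[q]$,
\item $\MGUHAT[p]\subset\MGUHAT[q]$,
\item $\MUHAT[p]\subset\CoT[q]$.
\end{enumerate}
\end{thm}

\begin{proof}
By Lemma \ref{lem:speed} the first statement implies the second and the third. Each of these implies the fourth.

Assume the fourth and put $r=\min(p,n)$. By Example \ref{ex:easy} and Lemmas \ref{lem:copy} and \ref{lem:speed}, the language $\LOOKUP_r$ lies in $\MUHAT[p]$. So it has a decoder with at most $q(n)$ steps, say with $d$ layers and $H\geq11$ heads. Fix $k\geq6$ with $2^k\geq G^{27}$. Whenever $r(n)\geq2k+3$, we apply Theorem \ref{thm:main} to instances of length $r(n)$, preceded by a fixed word of length $n-r(n)$. This gives
$$\frac13\leq\frac16+\frac{(q(n)+k+1)G^{18}}{r(n)}.$$
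Hence $r=O(q+1)$. Since $p=O(n)$, we also have $p=O(r)$.
\end{proof}

\begin{thm}\label{thm:cost}
We have $\UHAT=\MUHAT[n]$ and $\GUHAT=\MGUHAT[n]$. For $p=O(n)$,
$$p=\Omega(n)\iff\MUHAT[p]=\UHAT\iff\MGUHAT[p]=\GUHAT\iff\UHAT\subset\CoT[p].$$
\end{thm}

\begin{proof}
The equalities follow from Lemma \ref{lem:speed} and from Lemma \ref{lem:copy} with $r(n)=n$. Lemma \ref{lem:speed} also gives $\MUHAT[p]\subset\UHAT$ and $\MGUHAT[p]\subset\GUHAT$. Now apply Theorem \ref{thm:hierarchy} to the functions $n$ and $p$.
\end{proof}

\begin{remark}
With an initialization of finite image, masked transformers can simulate unmasked ones \cite[Theorem 4.11]{Ryv}. This fails as soon as the image may grow, however slowly. Let $r(n)\leq n$ be unbounded. An unmasked UHAT recognizes $\LOOKUP_r$ with $O(r(n)+1)$ initial values on words of length $n$: it gives all positions before the last $r(n)$ the same value and restricts its heads to the others. By the proof of Theorem \ref{thm:hierarchy} with $q=0$, this language is not in $\MGUHAT$.
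\end{remark}

\subsection{Summary}

For every unbounded $p=o(n)$ we have the following inclusions:
\[\begin{tikzcd}[column sep=large]
\MGUHAT \arrow[r,hook,"\neq"] & {\MGUHAT[p]} \arrow[r,hook,"\neq"] & {\MGUHAT[n]} \arrow[r,equal] & \GUHAT\\
\MUHAT \arrow[r,hook,"\neq"] \arrow[u,hook] & {\MUHAT[p]} \arrow[r,hook,"\neq"] \arrow[u,hook] & {\MUHAT[n]} \arrow[r,equal] \arrow[u,hook] & \UHAT \arrow[u,hook]
\end{tikzcd}\]
The vertical inclusions hold by definition. The horizontal ones are strict by Theorem \ref{thm:hierarchy}, and the equalities are Theorem \ref{thm:cost}. In particular, the questions on masking in \cite[Open problem 4.13]{Ryv} have the following answers.
\begin{itemize}
\item Masked GUHATs do not recognize all languages of $\GUHAT$, and masked UHATs do not recognize all languages of $\UHAT$. The language $\LOOKUP$ is a counterexample to both, and remains one if $o(n)$ chain-of-thought steps are allowed.
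\item Unmasked UHATs recognize all languages of masked UHATs.
\end{itemize}

Our methods leave the following questions unanswered.

\begin{open}~
\begin{itemize}
\item Is the threshold of Corollary \ref{cor:threshold} at $(1+o(1))\log_{H+1}k$ layers also for $H<11$?
\item The scores in Theorem \ref{thm:unmask} have at least linearly many bits. Can the mask be removed if queries and keys are integer vectors with $O(\log n)$ bits?
\item Is a linear number of additional tokens also necessary to simulate unmasked average hard or softmax attention?
\end{itemize}
\end{open}

\appendix

\section{Background on the probabilistic and circuit bounds}

The proof of Lemma \ref{lem:dict} uses the following inequality.

\begin{thm}[\cite{Hoe}]\label{thm:hoeffding}
Let $X_1,\dots,X_N$ be independent random variables with mean zero and values in $[-1,1]$. For $\delta>0$, their average exceeds $\delta$ with probability at most $\exp(-N\delta^2/2)$.
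\end{thm}

The next result is needed only for the explicit dictionary in Remark \ref{rem:ext}.

\begin{thm}[\cite{Has}]\label{thm:hastad}
Fix $\Delta\geq2$. Let $A\subset\{0,1\}^k$ be computed by a Boolean circuit of unbounded fan-in, depth $\Delta$ and size at most $s$, where $s\geq k$. Then the densities of $A$ among the strings with an even and with an odd number of ones differ by at most $2^{1-\Omega(k/(\log s)^{\Delta-1})}$.
\end{thm}

\end{document}
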